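# Variance Bounds for Linear SIMO Models without Shared Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For single-input multi-output (SIMO) models with white input and temporally white, spatially correlated noise, Everitt, Bottegal, Rojas and Hjalmarsson expressed the asymptotic variance of each module through the model orders and the noise covariance. Their modules are truncations of one orthonormal basis. We determine how far the frequency-averaged variance can exceed their value when each module has its own linear parameterization. With at most $m$ outputs and a noise covariance of condition number at most $\kappa$, the worst factor for one module is of order $\min\{m,\kappa/\ln^2\kappa\}$. It is exactly $m-1$ when $\kappa$ is unrestricted, and $(1+o(1))\kappa/\ln^2\kappa$ as $\kappa\to\infty$ when $m$ is unrestricted. For the total variance of all modules, the worst factor with $m$ unrestricted is of order $\kappa/\ln^3\kappa$. We also determine it jointly in $m$ and $\kappa$, up to powers of $\ln\kappa$. The lower bounds come from explicit FIR models with known delays.

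## 1 Introduction

An additional sensor can improve the estimate of a transfer function by revealing part of the disturbance that corrupts it. In regression, this effect goes back to Zellner (1962). In system identification, it has been studied for SIMO models (Everitt et al., 2015) and for networks with rank-reduced noise (Weerts et al., 2018). Ramazi et al. (2014) treat the related case of multi-input single-output (MISO) models with correlated inputs.

The formula of Everitt et al. (2015) is especially convenient because, after averaging over frequency, it involves only the model orders and the noise covariance $\Lambda$. It requires a common basis, and the authors point out in their Remark 2 that their analysis depends on shared poles. One may still hope to use the formula as a conservative estimate for other models. In their introductory example, giving two modules different basis functions reduces the variance. Moreover, a common basis is the worst case for both the determinant and the largest eigenvalue of the parameter covariance (Remark 8 below).

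The classical comparison follows from the Kantorovich inequality (Horn and Johnson, 2013). If $\Lambda$ has condition number $\kappa$, the variance $V_i$ of a module and its common-basis value $\bar V_i$ satisfy

$$
\frac{4\kappa}{(1+\kappa)^2}\le \frac{V_i}{\bar V_i}\le\frac{(1+\kappa)^2}{4\kappa}. \tag{1}
$$

Two outputs suffice to attain the left bound. This paper concerns the right bound, which governs how optimistic the formula can be.

When the modules select subsets of one basis, the question is related to supermodularity of the trace of the inverse of a principal submatrix. Friedland and Gaubert (2013) proved this property for M-matrices and showed that it fails in general. Colbrook (2026) gave diagonally dominant counterexamples. Jain et al. (2026) characterized the sign patterns that guarantee it, and found the best submodularity ratio under a dominance margin. Sviridenko et al. (2013) bounded the curvature of the corresponding column selection objective through the condition number. These works compare marginal gains. To our knowledge, the sharp comparison of nested and non-nested models of the same orders has not been given, even for subsets of one basis.

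### 1.1 Contribution of this paper

Three outputs are enough to see the difficulty. Let

$$
\begin{aligned}
y_1(t)&=\theta_{1,1}u(t-1)+a w_1(t)+w_2(t),\\
y_2(t)&=\theta_{2,d}u(t-d)+a w_1(t),\\
y_3(t)&=\theta_{3,1}u(t-1)+\theta_{3,2}u(t-2)+w_2(t)+\beta w_3(t),
\end{aligned} \tag{2}
$$

where $u,w_1,w_2,w_3$ are independent white signals of unit variance, $a$ is large and $\beta>0$ is small. Together, the first two sensors reveal $w_2$, but either one alone is almost useless. If $d=1$, both sensors help in estimating $\theta_{3,2}$, which is then found almost exactly. If $d=2$, each parameter of the third module loses one of the two sensors. The variance of that module nearly doubles, although the orders and the noise are unchanged.

We find the limits of this effect over all linear parameterizations, for white input and temporally white noise.

- For one module, we determine the worst ratio up to absolute constants, jointly in $m$ and $\kappa$. If either parameter is unrestricted, we also find the leading constant.
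- For the total variance with arbitrarily many outputs, we show that the worst ratio is of order $\kappa/\ln^3\kappa$.
- For the total variance with about $\kappa^\mu$ outputs, we find the exact exponent of $\kappa$. It is piecewise linear in $\mu$, with infinitely many pieces.

Section 2 formulates the problem and Section 3 states the results. Section 4 constructs the examples behind the lower bounds. Section 5 transfers the results to two related problems, Section 6 evaluates some of the bounds, and Section 7 concludes. The upper bounds are proved in the appendices.

## 2 Problem Statement

Consider the system

$$
y_i(t)=G_i(q)u(t)+e_i(t),\qquad G_i\in\mathcal S_i,\quad i=1,\dots,m.
$$

Here $q$ is the forward shift, and $\mathcal S_i$ is a known real vector space of stable causal rational transfer functions. Its dimension $n_i$ is the *order* of module $i$. We use the inner product $\langle f,g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{j\omega})\overline{g(e^{j\omega})}\,d\omega$ and write $P_i$ for the orthogonal projection onto $\mathcal S_i$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\preceq$ is the semidefinite order.

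**Assumption 1.** The sequences $u$ and $e$ are mutually independent, i.i.d. and zero mean. The input has unit variance, and $e(t)$ has known covariance $\Lambda\succ0$. The orders satisfy $1\le n_1\le\dots\le n_m$.

No relation between the spaces $\mathcal S_i$ is assumed. Variance ratios do not change when $\Lambda$ is multiplied by a scalar. We therefore express a bound $\kappa$ on the condition number as

$$
I\preceq\Lambda\preceq\kappa I,
$$

and we put $K=\Lambda^{-1}$.

### 2.1 Covariance of the least-squares estimate

Choose an orthonormal basis in each $\mathcal S_i$, and identify parameter vectors with elements $\delta=(\delta_1,\dots,\delta_m)$ of $\mathcal E=\mathcal S_1\times\dots\times\mathcal S_m$. The least-squares estimate with weight $K$ has asymptotic covariance $C=M^{-1}$ (Ljung, 1999), where

$$
\delta^TM\delta=\sum_{i,j}K_{ij}\langle\delta_i,\delta_j\rangle. \tag{3}
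$$

For Gaussian noise, $C$ is also the asymptotic Cramér–Rao bound. From (3) we have $I\preceq C\preceq\kappa I$. The variance of module $i$ and the total variance are

$$
V_i=\operatorname{Tr}C_{ii}=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{AsVar}\hat G_i(e^{j\omega})\,d\omega,
\qquad T=\sum_iV_i .
$$

We speak of a *delay model* when each $\mathcal S_i$ is spanned by some of the functions $q^{-k}$. Let $A_k$ be the set of modules that contain lag $k$. Then $M$ is the direct sum of the principal submatrices $K_{A_k}$. Hence, for $i\in A_k$,

$$
\operatorname{AsVar}\hat\theta_{i,k}=\big[(K_{A_k})^{-1}\big]_{ii}
=\max_{x\ne0,\ \operatorname{supp}x\subseteq A_k}\frac{x_i^2}{x^TKx}. \tag{4}
$$

This is the error variance of the best linear estimate of $e_i$ from $\{e_j:j\notin A_k\}$.

### 2.2 The common-basis formula

For $0<s\le n_i$, let $g_i(s)$ be the error variance of the best linear estimate of $e_i$ from $\{e_j:n_j<s\}$. This function is nonincreasing and at least one.

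Suppose that every $\mathcal S_i$ is spanned by the first $n_i$ members of a single orthonormal sequence. Theorem 7 of Everitt et al. (2015) states that the covariance, which we then denote by $\bar C$, is block diagonal with one block per basis function, and that $\operatorname{AsVar}\hat\theta_{i,k}=g_i(k)$. The blocks are those of the delay model with $A_k=\{j:n_j\ge k\}$. The resulting variances are

$$
\bar V_i=\sum_{k=1}^{n_i}g_i(k)=\int_0^{n_i}g_i(s)\,ds=\sum_{j\le i}n_j\gamma_{ij}^2,
\qquad \bar T=\sum_i\bar V_i. \tag{5}
$$

Here $(\gamma_{ij})$ is the lower triangular Cholesky factor of $\Lambda$. The last expression for $\bar V_i$ holds because estimating $e_i$ from $e_1,\dots,e_j$, with $j<i$, leaves the variance $\sum_{l=j+1}^i\gamma_{il}^2$.

Both $V_i$ and $\bar V_i$ lie between $n_i/K_{ii}$ and $n_i\Lambda_{ii}$. The Kantorovich inequality $\Lambda_{ii}K_{ii}\le(1+\kappa)^2/(4\kappa)$ then gives (1).

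**Definition 2.** Let $R_{\rm mod}(m,\kappa)$ be the supremum of $V_i/\bar V_i$, and $R_{\rm tot}(m,\kappa)$ the supremum of $T/\bar T$. The suprema run over all systems that satisfy Assumption 1, have at most $m$ outputs, and have noise condition number at most $\kappa$. An argument $\infty$ removes the corresponding restriction.

Note that $R_{\rm tot}\le R_{\rm mod}\le\kappa$.

### 2.3 The introductory example

For (2), the common-basis value is $\bar V_3=(1+\beta^2)+\beta^2$. When $d=2$, formula (4) estimates $e_3$ from $e_2$ at lag 1 and from $e_1$ at lag 2. Thus

$$
V_3=(1+\beta^2)+\Big(\beta^2+\frac{a^2}{1+a^2}\Big).
$$

The ratio tends to 2 as $a\to\infty$ and $\beta\to0$. By the next theorem, no system with three outputs has a larger ratio.

## 3 Main results

We begin with a single module.

**Theorem 3.** *For $m\ge2$ and $\kappa>1$,*

$$
R_{\rm mod}(m,\kappa)\le\min\Big\{m-1,\ \inf_{r>1}\frac{(\sqrt\kappa+\sqrt r)^2}{\ln^2r}\Big\}. \tag{6}
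$$

*Moreover,*

$$
R_{\rm mod}(m,\infty)=m-1,\qquad R_{\rm mod}(\infty,\kappa)\ge\frac{\kappa}{(3+\ln\kappa)^2}. \tag{7}
$$

*Consequently, $R_{\rm mod}(\infty,\kappa)=(1+o(1))\,\kappa/\ln^2\kappa$ as $\kappa\to\infty$. For all $m,\kappa\ge3$,*

$$
\frac1{21}\min\Big\{m,\frac{\kappa}{\ln^2\kappa}\Big\}\le R_{\rm mod}(m,\kappa)\le4\min\Big\{m,\frac{\kappa}{\ln^2\kappa}\Big\}. \tag{8}
$$

**Proof.** See Appendix B for (6) and Section 4.1 for the lower bounds. Taking $r=\kappa/\ln\kappa$ in (6) gives the asymptotic statement, and taking $r=\kappa$ gives the upper bound in (8). ∎

The total variance also counts the errors in the auxiliary modules. This lowers the worst ratio by one more logarithm.

**Theorem 4.** *For $m\ge2$, we have $R_{\rm tot}(m,\infty)=m-1$. For $\kappa\ge3$,*

$$
\frac{\kappa}{2112\,\lceil\log_2\kappa\rceil^3}\le R_{\rm tot}(\infty,\kappa)\le\frac{27}{2}\,\frac{\kappa}{\ln^3\kappa}. \tag{9}
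$$

**Proof.** See Appendix C for the upper bounds and Section 4 for the lower bounds. ∎

The two ratios differ much more when $m$ and $\kappa$ are both restricted. For integers $k\ge1$, define

$$
F_k=m^{\frac{2}{k(k+1)}}\,\kappa^{\frac{k-1}{k+1}},\qquad
F(m,\kappa)=\min_{k\ge1}F_k=\min\{m,\ m^{1/3}\kappa^{1/3},\ m^{1/6}\kappa^{1/2},\dots\}.
$$

Since $F_k$ tends to $\kappa$ from below, the minimum exists and is less than $\kappa$.

**Theorem 5.** *For $m\ge2$ and $\kappa\ge3$,*

$$
\frac{F(m,\kappa)}{288\,(\log_2\kappa)^5}\le R_{\rm tot}(m,\kappa)\le46\,F(m,\kappa)\ln\kappa. \tag{10}
$$

*In addition, $R_{\rm tot}(m,\kappa)\le46\,kF_k$ for every $k\ge1$.*

**Proof.** See Appendix D for the upper bounds and Section 4.2 for the lower bound. ∎

**Corollary 6.** *Fix $\mu>0$ and let $m=\lceil\kappa^\mu\rceil$. As $\kappa\to\infty$,*

$$
\frac{\ln R_{\rm mod}(m,\kappa)}{\ln\kappa}\to\min\{\mu,1\},\qquad
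\frac{\ln R_{\rm tot}(m,\kappa)}{\ln\kappa}\to\min_{k\ge1}\frac{2\mu+k(k-1)}{k(k+1)}.
$$

**Proof.** Take logarithms in (8) and (10). ∎

**Remark 7.** The second limit interpolates linearly between the points $(k/2,\,k/(k+1))$, $k=0,1,2,\dots$, and is always below one. About $\kappa/\ln^2\kappa$ sensors therefore suffice to reach the worst order for one module. No number of sensors polynomial in $\kappa$ suffices for the total variance.

**Remark 8.** For two other standard criteria there is no loss at all. The first block of $\bar C$ is $\Lambda$, so (3) gives $\lambda_{\max}(C)\le\lambda_{\max}(\Lambda)=\lambda_{\max}(\bar C)$. Also, $\det C\le\det\bar C$. This is a block variant of Oppenheim's inequality (Horn and Johnson, 2013), and is verified at the end of Appendix B.

## 4 Worst-case correlation structures

All examples in this section are delay models in which each module contains an interval of lags. Their variances are constant in frequency, so the ratios below hold at every frequency. We label the modules by their roles rather than by increasing order.

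### 4.1 One target module

Take a target module, labeled 0, with lags $1,\dots,n$. Add $L$ groups of modules. Group $h$ has $N_h$ members, where $N_h$ divides $n$, and their lags partition $\{1,\dots,n\}$ into intervals of length $n/N_h$.

In $\mathbb R^m$, let $v_0$ be the coordinate vector of the target, and let $v_h$ be the indicator of group $h$ divided by $\sqrt{N_h}$. For positive numbers $z_h$, put $z=v_0+\sum_{h=1}^Lz_hv_h$. Let $Q$ be the orthogonal projection onto $\operatorname{span}\{v_0,\dots,v_L\}\cap z^\perp$, and set

$$
\Lambda=\kappa(I-Q)+Q.
$$

This matrix has condition number $\kappa$. The sum of the noises in a group carries information about $e_0$. As in (2), losing one member of the group makes that information much harder to extract.

**Lemma 9.** *For this system,*

$$
\frac{V_0}{n}\ge\frac{\kappa}{1+\sum_hN_hz_h^2},\qquad
\frac{\bar V_0}{n}\le1+\int_0^1\frac{dt}{\kappa^{-1}+\sum_{h:\,N_h>1/t}z_h^2}. \tag{11}
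$$

**Proof.** Each $A_k$ consists of the target and one member of each group. Let $x$ equal 1 at the target, $\sqrt{N_h}z_h$ at that member of group $h$, and zero elsewhere. Its projection onto $\operatorname{span}\{v_0,\dots,v_L\}$ is $z$. Hence $Qx=0$ and $x^TKx=|x|^2/\kappa$. The first bound follows from (4).

The variables $\xi_h=v_h^Te$, $h=0,\dots,L$, have covariance at most $I+\kappa\tilde z\tilde z^T$, where $\tilde z=(1,z_1,\dots,z_L)^T$. The groups of order less than $tn$ are those in $J=\{h:N_h>1/t\}$. Put $S=\sum_{h\in J}z_h^2$ and $\alpha=(\kappa^{-1}+S)^{-1}$. Estimating $e_0=\xi_0$ by $\alpha\sum_{h\in J}z_h\xi_h$ shows that

$$
g_0(tn)\le1+\alpha^2S+\kappa(1-\alpha S)^2=1+\alpha.
$$

Integrating over $t$ gives the second bound. ∎

Three choices of the parameters give the lower bounds of Theorem 3.

*One group.* Let $L=1$, $N_1=m-1$ and $z_1^2=\kappa^{-1/2}$. Then

$$
\frac{V_0}{\bar V_0}\ge\frac{\kappa}{\big(1+(m-1)\kappa^{-1/2}\big)\big(1+\kappa/(m-1)+\kappa^{1/2}\big)}, \tag{12}
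$$

which tends to $m-1$ as $\kappa\to\infty$. With (6), this proves the first statement of (7).

Now multiply $e_0$ by a constant $a$. By (3), this multiplies $V_0$ and $\bar V_0$ by $a^2$ and leaves the other module variances unchanged. As $a\to\infty$, the ratio $T/\bar T$ tends to $V_0/\bar V_0$. Thus $R_{\rm tot}(m,\infty)\ge m-1$ as well.

*Groups of every size.* Let $L=\lfloor\kappa\rfloor$, $N_h=h$ and $z_h^2=1/(h(h+1))$. Then

$$
1+\sum_hN_hz_h^2=\sum_{j=1}^{L+1}\frac1j\le3+\ln\kappa.
$$

For $1/(j+1)<t\le1/j$ with $1\le j\le L$, the denominator of the integrand in (11) is

$$
\frac1\kappa+\frac1{j+1}-\frac1{L+1}\ge\frac1{j+1}.
$$

This interval contributes at most $1/j$. The interval $t\le1/(L+1)$ contributes at most 1. Therefore $\bar V_0/n\le3+\ln\kappa$, which proves the second statement of (7).

*Dyadic groups.* Let $N_h=2^h$ and $z_h^2=2^{-h}/L$. There are $2^{L+1}-1$ outputs, and $V_0/n\ge\kappa/2$. Each interval $2^{-h}<t\le2^{1-h}$, $1\le h\le L$, contributes at most $L$ to the integral. Hence

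$$
\frac{V_0}{\bar V_0}\ge\frac{\kappa}{2(1+L^2+\kappa2^{-L})}. \tag{13}
$$

For $m,\kappa\ge3$, take the largest $L$ with $2^{L+1}-1\le\min\{m,\kappa\}$. Then $1\le L\le\log_2\kappa$ and $\kappa2^{-L}\le4+4\kappa/m$. The denominator in (13) is at most $13\ln^2\kappa+8\kappa/m$. This proves the lower bound in (8).

### 4.2 Total variance

For the total variance, the auxiliary modules must also be estimated accurately under a common basis. We achieve this by giving them auxiliary modules of their own, arranged in a tree.

**Lemma 10.** *Let $\kappa\ge2$, let $p$ and $c$ be positive integers, and put $L=\sum_{l\ge1}\max\{p-lc,0\}$. There is a delay model with $2^{L+1}-1$ outputs and noise condition number at most $\kappa$ such that*

$$
\frac T{\bar T}\ge\frac{2^{-c}}{24\,p^3\,(\kappa^{-1}+p^22^{-p})}. \tag{14}
$$

**Proof.** *Construction.* Form a sequence $p_0,\dots,p_L$ as follows. Start with $p_0=p$. Append $p-c$ copies of the number $p-c$, then $p-2c$ copies of $p-2c$, and continue while the value is positive. Put $p_{L+1}=p_L-c\le0$ and $b_h=2^{p_h/2}$. Note that $L+1\le p^2$.

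For $0\le h\le\ell\le L$, we have

$$
\ell-h<p_h-c\quad\Longrightarrow\quad p_h-p_{\ell+1}\le c. \tag{15}
$$

Indeed, if the drop were larger, all $p_h-c$ copies of the value $p_h-c$ would lie among the indices $h+1,\dots,\ell$.

The modules are the nodes of a complete binary tree of depth $L$. Number the leaves $1,\dots,2^L$ from left to right, and let each node contain the lags of the leaves in its subtree. A node at depth $h$ then has order $2^{L-h}$. For a node $v$ at depth $h<L$, define

$$
(Dx)_v=\frac{b_{h+1}}{b_h}x_v-\sum_{w\text{ child of }v}x_w.
$$

Writing $h(v)$ for the depth of $v$, define $K=\Lambda^{-1}$ by

$$
x^TKx=\sum_v\max\{\kappa^{-1},2^{-p_{h(v)}}\}\,x_v^2+\frac1{12}|Dx|^2. \tag{16}
$$

The diagonal weights lie in $[\kappa^{-1},1/2]$, and $|Dx|\le(1+\sqrt2)|x|$. Hence $\kappa^{-1}I\preceq K\preceq I$.

*The actual variance.* Each $A_k$ is a path from the root to a leaf. Put $x_v=b_{h(v)}$ on this path and $x_v=0$ elsewhere. Then $Dx=0$, $|x|^2\ge2^p$, and $x^TKx\le|x|^2/\kappa+L+1$. Thus $K_{A_k}$ has an eigenvalue at most $\kappa^{-1}+p^22^{-p}$. Summing over the lags gives

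$$
T\ge\frac{2^L}{\kappa^{-1}+p^22^{-p}}. \tag{17}
$$

*The common-basis variance.* With a common basis, each $A_k$ consists of all nodes of depth at most $\ell$, for some $\ell$. A given $\ell$ occurs for at most $2^{L-\ell}$ values of $k$. Let $x$ be supported on these nodes, and let $v$ have depth $h\le\ell$. We claim that

$$
x_v^2\le\min\{2^{p_h},\ 24\cdot2^{\ell-h+p_h-p_{\ell+1}}\}\;x^TKx. \tag{18}
$$

The first bound follows from the diagonal term in (16). For $\ell=L$ it implies the second, since $p_{L+1}\le0$. For $\ell<L$, telescoping over the subtree of $v$ gives

$$
x_v=\sum_{j=h}^{\ell}\frac{b_h}{b_{j+1}}\sum_{\substack{w\text{ in the subtree of }v\\h(w)=j}}(Dx)_w.
$$

The squared coefficients sum to at most $2^{\ell-h+1}2^{p_h-p_{\ell+1}}$. The Cauchy–Schwarz inequality and $|Dx|^2\le12\,x^TKx$ now prove (18).

There are $2^h$ nodes at depth $h$, so (4) and (18) yield

$$
\bar T\le2^L\sum_{h=0}^L\sum_{\ell=h}^L\min\{2^{p_h-(\ell-h)},\ 24\cdot2^{p_h-p_{\ell+1}}\}.
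$$

Fix $h$. At most $p-1$ terms have $\ell-h<p_h-c$, and by (15) each of them is at most $24\cdot2^c$. The remaining terms are bounded by a geometric series with sum $2^{c+1}$. Hence $\bar T\le24\,p^3\,2^{L+c}$. Together with (17), this proves (14). ∎

To obtain the lower bound in (9), put $\nu=\lceil\log_2\kappa\rceil$, $p=2\nu$ and $c=1$. Since $\nu^22^{-\nu}\le9/8$, we have $p^22^{-p}\le9/(2\kappa)$. Then (14) gives $T/\bar T\ge\kappa/(2112\nu^3)$.

To obtain the lower bound in (10), put $c_*=\log_2(\kappa/F)>0$. The inequalities $F\le F_k$ can be written as

$$
\sum_{l=1}^k(\log_2\kappa-lc_*)\le\log_2m,\qquad k\ge1.
$$

Choose $p=\lfloor\log_2\kappa\rfloor$ and $c=\lceil c_*\rceil+1$. Either $L=0$, or $L=\sum_{l=1}^k(p-lc)$ for some $k\ge1$. In both cases $L\le\log_2m-1$, so the tree has at most $m$ nodes. Furthermore, $2^{-c}\ge F/(4\kappa)$ and $\kappa^{-1}+p^22^{-p}\le3p^2/\kappa$. Thus (14) gives $T/\bar T\ge F/(288p^5)$.

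**Remark 11.** All our lower bounds remain valid if the suprema are restricted to fixed denominator models with simple real poles. Replace $q^{-k}$ by

$$
f_k(q)=\frac{\sqrt{1-\zeta_k^2}}{q-\zeta_k},\qquad \zeta_k=\tanh(k\alpha),\quad\alpha>0.
$$

Each $\mathcal S_i$ then consists of all strictly proper functions with a given denominator. The Gram matrix $\langle f_k,f_l\rangle=1/\cosh((k-l)\alpha)$ tends to the identity as $\alpha\to\infty$. By (3), each $V_i$ tends to its value in the delay model, while $\bar V_i$ is unchanged.

## 5 Connection with MISO models and subset selection

Consider a MISO model $y=\sum_iG_i(q)u_i+e$. Let the input be temporally white with covariance $\Sigma\succ0$, and let $e$ be independent white noise of variance $\lambda$. The information matrix is again (3), now with $K=\Sigma/\lambda$. Theorems 3–5 therefore also describe how far the common-basis formula of Ramazi et al. (2014) can be exceeded. In that setting, $m$ counts inputs and $\kappa$ bounds the condition number of $\Sigma$.

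Next, let $f(A)=\operatorname{Tr}(K_A)^{-1}$ be the set function of Section 1, with $f(\emptyset)=0$. For a random set $A\subseteq\{1,\dots,m\}$, put $\bar A=\{j:\Pr(j\in A)\ge U\}$, where $U$ is uniform on $(0,1)$. This is the nested random set with the same marginals. If $f$ is supermodular, then $\mathrm Ef(A)\le\mathrm Ef(\bar A)$ (Lovász, 1983). For any $K$ of condition number at most $\kappa$, we obtain

$$
\mathrm Ef(A)\le R_{\rm tot}(m,\kappa)\,\mathrm Ef(\bar A).
$$

Indeed, a distribution with rational probabilities is the distribution of $A_k$ for a uniformly chosen lag of a delay model, after discarding indices that never occur. The general case follows by continuity. Since all our examples are delay models, the lower bounds in Theorems 4 and 5 also apply to the best constant in this inequality.

## 6 Numerical examples

The following values are evaluations of the bounds above for $\kappa=10^4$, an eigenvalue spread of 40 dB. For the last row we use (7), and (6) with $r=10^3$.

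| Outputs | Lower bound on $R_{\rm mod}$ | Upper bound (6) | Classical bound (1) |
|---|---|---|---|
| 9 | 6.8, by (12) | 8 | 2501 |
| 255 | 39, by (13) | 254 | 2501 |
| unrestricted | 67 | 364 | 2501 |

The first row uses only a target with eight parameters and eight auxiliary modules with one parameter each. A substantial error in the common-basis formula is thus possible in a small system.

## 7 Conclusions

The common-basis formula is not a conservative estimate for general linear SIMO models. With white input, temporally white noise and arbitrarily many outputs, the frequency-averaged variance of one module can exceed it by a factor asymptotic to $\kappa/\ln^2\kappa$, and no more. For the total variance, the sharp order is $\kappa/\ln^3\kappa$. With $m$ outputs and unrestricted noise covariance, both factors equal $m-1$. We have not determined the leading constant in (9) or the exact logarithmic factors in (10).

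## Appendix A. Two auxiliary lemmas

The orders enter through the elementary inequality $|\operatorname{Tr}X|\le\sqrt{\operatorname{rank}X}\,\|X\|$. It plays the role that the perspective inequality plays for sparse vectors (Frangioni and Gentile, 2006).

**Lemma 12.** *Let $Z:\mathcal S_i\to\mathcal E$ be linear, with blocks $Z_j:\mathcal S_i\to\mathcal S_j$. For $0<s\le n_i$,*

$$
\operatorname{Tr}Z_i\le\sqrt{g_i(s)}\left[\Big(\sum_{j:\,n_j<s}n_j\|Z_j\|^2\Big)^{1/2}+\Big(\operatorname{rank}Z\cdot\operatorname{Tr}Z^TMZ\Big)^{1/2}\right]. \tag{19}
$$

**Proof.** Write the estimation error that defines $g_i(s)$ as $a^Te$. Then $a_i=1$, and every other nonzero entry $a_j$ has $n_j<s$. Also $|a|^2\le a^T\Lambda a=g_i(s)$.

For $x\in\mathbb R^m$, the Cauchy–Schwarz inequality gives $(a^Tx)^2\le g_i(s)\,x^TKx$. Apply this to each coordinate in an orthonormal basis of $\mathcal S_1+\dots+\mathcal S_m$, and sum. This gives

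$$
\Big\|\sum_ja_j\delta_j\Big\|^2\le g_i(s)\,\delta^TM\delta,\qquad\delta\in\mathcal E.
$$

The map $N=\sum_ja_jZ_j$ therefore satisfies $\|N\|^2\le g_i(s)\operatorname{Tr}Z^TMZ$. It factors through $Z$, so $\operatorname{rank}N\le\operatorname{rank}Z$. Finally,

$$
\operatorname{Tr}Z_i=\operatorname{Tr}(P_iN)-\sum_{j:\,n_j<s}a_j\operatorname{Tr}(P_iZ_j).
$$

The first term is at most $\sqrt{\operatorname{rank}Z}\,\|N\|$, and $|\operatorname{Tr}(P_iZ_j)|\le\sqrt{n_j}\,\|Z_j\|$. Applying Cauchy–Schwarz to the sum proves (19). ∎

Let $\Pi_j$ be the projection of $\mathcal E$ onto its $j$th block. For $\rho>0$, define

$$
M_i=M+\rho^{-1}\sum_{j<i}\Pi_j,\qquad U_i=\operatorname{Tr}(\Pi_iM_i^{-1}).
$$

**Lemma 13.** *For all $\rho>0$ and $r>1$,*

$$
U_i\le\frac{\rho+r}{\ln^2r}\,\bar V_i. \tag{20}
$$

**Proof.** Let $Z$ be the $i$th block column of $M_i^{-1}$. Put $w=\sum_{j<i}\|Z_j\|^2$ and $\phi=\operatorname{Tr}Z^TMZ$. Since $Z^TM_iZ=Z_i$, we have

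$$
U_i=\operatorname{Tr}Z_i=w/\rho+\phi.
$$

If $n_j<s\le n_i$, then $j<i$. Since $\int_{n_j}^\infty n_js^{-2}\,ds=1$, it follows that

$$
\int_{n_i/r}^{n_i}\sum_{j:\,n_j<s}n_j\|Z_j\|^2\,\frac{ds}{s^2}\le w.
$$

Similarly, $\int_{n_i/r}^{n_i}n_i\phi\,s^{-2}\,ds\le r\phi$.

Now integrate (19) against $ds/s$ over $[n_i/r,n_i]$, using $\operatorname{rank}Z\le n_i$. By Cauchy–Schwarz and (5),

$$
U_i\ln r\le\sqrt{\bar V_i}\,\big(\sqrt w+\sqrt{r\phi}\big)\le\sqrt{\bar V_i}\,\sqrt{(\rho+r)U_i}.
$$

Squaring gives (20). ∎

## Appendix B. Proof of the upper bound in Theorem 3

Since $I\preceq\kappa M$, we have $M_i\preceq(1+\kappa/\rho)M$. Hence $V_i\le(1+\kappa/\rho)U_i$. Lemma 13 with $\rho=\sqrt{\kappa r}$ gives

$$
V_i\le\frac{(\sqrt\kappa+\sqrt r)^2}{\ln^2r}\,\bar V_i.
$$

It remains to prove the bound $m-1$. Given $\delta\in\mathcal E$, define $\eta_1,\dots,\eta_m$ by $\delta_i=\sum_{j\le i}\gamma_{ij}\eta_j$. Then $\eta_j\in\mathcal S_1+\dots+\mathcal S_j$ and $\delta^TM\delta=\sum_j\|\eta_j\|^2$. Let $P_j'$ be the orthogonal projection onto $\mathcal S_1+\dots+\mathcal S_j$. For $f\in\mathcal S_i$, Cauchy–Schwarz gives

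$$
f^TC_{ii}f=\max_{\delta\ne0}\frac{\langle f,\delta_i\rangle^2}{\delta^TM\delta}\le\sum_{j\le i}\gamma_{ij}^2\|P_j'f\|^2.
$$

Sum over an orthonormal basis of $\mathcal S_i$, and use $\operatorname{rank}P_j'\le jn_j$ for $j<i$. By (5),

$$
V_i\le\sum_{j<i}jn_j\gamma_{ij}^2+n_i\gamma_{ii}^2\le(m-1)\bar V_i.
$$

This proves (6). ∎

For Remark 8, note that $\delta^TM\delta\ge\sum_j\|P_j\eta_j\|^2$, with equality for a common basis. The map $\delta\mapsto(P_j\eta_j)_j$ is block triangular with diagonal blocks $\gamma_{jj}^{-1}I$. Hence $\det C\le\prod_j\gamma_{jj}^{2n_j}=\det\bar C$.

## Appendix C. Proof of the upper bounds in Theorem 4

The bound $m-1$ follows from $R_{\rm tot}\le R_{\rm mod}$. For (9), we telescope a log-determinant, a device familiar from least-squares theory (Lai and Wei, 1982).

We have $M_1=M$ and $M_{m+1}=M+I/\rho$. Each increment satisfies

$$
\ln\det M_{i+1}-\ln\det M_i=\ln\det\big(I+\rho^{-1}\Pi_iM_i^{-1}\Pi_i\big)\le U_i/\rho.
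$$

Sum over $i$ and apply Lemma 13 with $\rho=r$. This gives

$$
\ln\det(I+C/r)\le\frac{2\bar T}{\ln^2r}.
$$

The eigenvalues of $C$ lie in $[0,\kappa]$. On this interval, concavity gives $\ln(1+x/r)\ge(x/\kappa)\ln(1+\kappa/r)$. Therefore

$$
\frac T{\bar T}\le\frac{2\kappa}{\ln^2r\,\ln(1+\kappa/r)}.
$$

The choice $r=\kappa^{2/3}$ proves the upper bound in (9). ∎

## Appendix D. Proof of the upper bounds in Theorem 5

Since $F_1=m$, the case $k=1$ follows from (6). Fix $k\ge2$. Let $d(x)$ be the number of eigenvalues of $C$ that are at least $x$. We will show that

$$
d(x)\le12\,k\,\bar T\,(2m)^{\frac2{k(k+1)}}\,x^{-\frac2{k+1}},\qquad x>0. \tag{21}
$$

Assume that $d=d(x)\ge1$. Since $g_i\ge1$, we have $d\le\sum_in_i\le\bar T$. Take orthonormal eigenvectors for these $d$ eigenvalues, multiply each by the square root of its eigenvalue, and collect them as the columns of $X$. Then

$$
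X^TMX=I,\qquad X^TX\succeq xI.
$$

Let $X_j$ be the $j$th block row of $X$, and put $W_j=X_j^TX_j$. Define

$$
B(s)=\sum_{j:\,n_j<s}W_j\quad(0<s<d),\qquad B(d)=\sum_{j=1}^mW_j=X^TX.
$$

*Comparison of two scales.* Let $0<s<t\le d$ and $H=(B(s)+(t/s)I)^{-1}$. The difference $B(t)-B(s)$ is a sum of matrices $W_i$ whose indices satisfy $n_i\ge s$ and $\min\{n_i,d\}\le t$. For such an index, take $Z=XHX_i^T$. Then $\operatorname{rank}Z\le t$, and

$$
\operatorname{Tr}Z_i=\operatorname{Tr}(W_iH),\qquad\|Z_j\|^2=\operatorname{Tr}(W_iHW_jH),\qquad\operatorname{Tr}Z^TMZ=\operatorname{Tr}(W_iH^2).
$$

The square of the bracket in (19) is thus at most

$$
2\operatorname{Tr}\big(W_iH(sB(s)+tI)H\big)=2s\operatorname{Tr}(W_iH).
$$

Lemma 12 and the monotonicity of $g_i$ give $\operatorname{Tr}(W_iH)\le2sg_i(s)\le2\bar V_i$. Since $\operatorname{Tr}(B(s)H)\le d$, we obtain

$$
\operatorname{Tr}(B(t)H)\le2\bar T+d\le3\bar T.
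$$

Put $\tau=6k\bar T/d>1$. At most $d/(2k)$ eigenvalues of $H^{1/2}B(t)H^{1/2}$ exceed $\tau$. Hence, on a subspace of $\mathbb R^d$ of codimension at most $d/(2k)$,

$$
v^TB(s)v\ge\frac1\tau\,v^TB(t)v-\frac ts\,|v|^2. \tag{22}
$$

*Iteration.* Define $x_l=x(2\tau)^{-l}$, $t_0=d$ and $t_l=t_{l-1}/x_l$. Let $k'$ be the number of indices $l\in\{1,\dots,k\}$ with $x_l>1$. The sequence $x_l$ decreases, so these are the first $k'$ indices, and $t_0>\dots>t_{k'}$.

We start from $B(t_0)\succeq x_0I$ and apply (22) with $(s,t)=(t_l,t_{l-1})$. Since $x_{l-1}/\tau-x_l=x_l$, induction shows that

$$
v^TB(t_l)v\ge x_l|v|^2
$$

on a subspace of codimension at most $ld/(2k)$, for every $l\le k'$. If $k'\ge1$, it follows that

$$
\frac d2\le\operatorname{rank}B(t_{k'})\le\sum_{j:\,n_j<t_{k'}}n_j\le mt_{k'}=\frac{md}{x_1\cdots x_{k'}}.
$$

So $x_1\cdots x_{k'}\le2m$, which is also true when $k'=0$. The remaining factors are at most one. Therefore

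$$
x^k(2\tau)^{-k(k+1)/2}=x_1\cdots x_k\le2m.
$$

Substituting $2\tau=12k\bar T/d$ proves (21).

*Integration.* By (21),

$$
T=\int_0^\kappa d(x)\,dx\le12k\,\frac{k+1}{k-1}\,2^{\frac2{k(k+1)}}F_k\,\bar T\le46\,kF_k\,\bar T.
$$

Finally, let $k\ge1$ minimize $F_k$. If $k\le\ln\kappa$, the upper bound in (10) follows at once. Otherwise $F\ge\kappa^{1-2/(k+1)}\ge e^{-2}\kappa$, and then $R_{\rm tot}(m,\kappa)\le\kappa\le e^2F\le46F\ln\kappa$. ∎
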